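\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Cor}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\BB}{\mathbb{B}}

\begin{document}

\title{The High-Order Wiener Chaoses of Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $q$-th term in the Wiener chaos expansion of a one-hidden-layer Gaussian network on $\Sd$, when the order $q$ and the width $n$ diverge together. Its infinite-width counterpart is the Kostlan polynomial of degree $q$, and fourth moment bounds compare the two only for widths around $9^q$ or larger. We show that the width really needed depends on what is compared. The numbers of nodal domains and of critical points of each index are asymptotically those of the Kostlan polynomial as soon as $n\to\infty$, however slowly. If the two fields are scaled to unit norm and $q=n^{\gamma+o(1)}$, their squared Wasserstein distance tends to $2-2(1-(d-1)\gamma/2)_+^{1/4}$. Without scaling, the transition occurs at order $\frac12\log n$. We compute the worst distance over all activations in the critical window, and locate the transition when $d$ is proportional to $q$.

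\begin{itemize}
\item Keywords and Phrases: Neural Networks, Wiener Chaos, Kostlan Polynomials, Nodal Domains, Wasserstein Distance
\item AMS Classification: 60F17, 60G60, 68T07, 33C45
\end{itemize}
\end{abstract}

\section{Introduction and background}

Let $d\geq2$, and consider a neural network with one hidden layer of width $n$,
\[
F(x)=\frac1{\sqrt n}\sum_{j=1}^nV_j\sigma(W_jx),\qquad x\in\Sd .
\]
The weights $V_j\in\R$ and $W_j\in\R^{1\times d}$ are independent and standard Gaussian, and $\sigma$ is square integrable for the Gaussian measure. Expanding $\sigma=\sum_qJ_qh_q$ in the orthonormal Hermite polynomials $h_q=H_q/\sqrt{q!}$ gives the chaos expansion
\[
F=\sum_{q\geq0}J_qF_q,\qquad F_q(x):=\frac1{\sqrt n}\sum_{j=1}^nV_jh_q(W_jx).
\]
The fields $F_q$ are the same for all activations. The centred Gaussian field $Z_q$ with the covariance of $F_q$, namely $\langle x,y\rangle^q$, is the Kostlan polynomial of degree $q$. We take the $Z_q$ independent and put $Z=\sum_qJ_qZ_q$.

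The convergence of $F$ to $Z$ goes back to \cite{Neal}. Rates in function spaces were obtained in \cite{EMS,Klu} and by Cammarota, Marinucci, Salvi and Vigogna \cite{CMSV}, whose setting we adopt; see \cite{FHMNP,BGRS} for later results which cover deep networks. The argument of \cite{CMSV} compares $F_q$ with $Z_q$ through fourth moments. The error is bounded by a multiple of $9^q/n$, so for a general activation the expansion is cut at an order $Q\leq\log_3\sqrt n$. The remaining terms are discarded because their coefficients are small. One motivation given in that paper is to understand the minima and the nodal components of a network.

This suggests a question which, as far as we know, has not been considered. \emph{What do the discarded chaoses look like?} More precisely, how many neurons does $F_q$ need in order to resemble $Z_q$, as an element of $L^2(\Sd)$ or in its minima and nodal domains?

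\subsection{Purpose and plan of the paper}

We answer this question for every relative growth of $n$ and $q$, in fixed dimension. The law of $F_q$ needs about $e^{2q}$ neurons to become Gaussian. Its shape $F_q/\|F_q\|$ needs a number of neurons which is superpolynomial in $q$, and no more. Its numbers of minima and nodal domains need only $n\to\infty$. The results are stated in Section \ref{sec:main}, compared with earlier work in Section \ref{sec:comp}, and proved in Section \ref{sec:proofs}. The Appendix contains the facts on orthogonal polynomials that we use.

\paragraph{Notation.}
We put $m=d-1$ and $T_n=\sqrt{2\log n}$. The variable $X$ is standard Gaussian with density $\varphi$, and $\psi_q=h_q\sqrt\varphi$, $\|\sigma\|^2=\E\sigma(X)^2$. For fields, $\|\cdot\|$ is the $L^2$ norm for the uniform probability on $\Sd$, and $\W$ is the associated quadratic Wasserstein distance. The area of $\Sd$ is $s_d$, and $\BB_\rho$ is the centred ball of radius $\rho$ in $\R^m$. Limits are taken along arbitrary sequences of parameters. Constants, including those in $\lesssim$, never depend on $n$ or $q$; they may depend on $d$ when $d$ is fixed.

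\section{Main results}\label{sec:main}

Although $F_q(x)$ has variance one, its square is typically of the order of
\[
A:=a_q(T_n),\qquad\text{where}\quad a_q(T):=\frac2\pi\arcsin\Big(1\wedge\frac{T}{2\sqrt q}\Big).
\]
Thus $A=1$ for $q\leq\frac12\log n$, while $A\to0$ if $q/\log n\to\infty$. Fix $x_0\in\Sd$, identify $x_0^\perp$ with $\R^m$, and set
\[
f_n(u):=\frac1{\sqrt A}F_q\Big(\frac{\sqrt q\,x_0+u}{\sqrt{q+|u|^2}}\Big),\qquad
f(u):=e^{-|u|^2/2}\sum_{\beta\in\mathbb N^m}\xi_\beta\frac{u^\beta}{\sqrt{\beta!}},
\]
with independent standard Gaussian $\xi_\beta$. The field $f$ is the Bargmann--Fock field, with covariance $e^{-|u-v|^2/2}$. Our first result imposes no relation between width and order.

\begin{theorem}\label{thm:land}
Fix $d$ and let $n\to\infty$, $q\to\infty$.
\begin{enumerate}
\item[(a)] The fields $f_n$ converge in law to $f$ in $C^k_{\rm loc}(\R^m)$, for every $k$.
\item[(b)] Let $\N$ denote either the number of nodal domains, or the number of critical points of a given index $i\in\{0,\dots,m\}$. There is a constant $c_\N>0$ such that
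\[
\frac{\N(F_q)}{q^{(d-1)/2}}\to c_\N\quad\text{and}\quad\frac{\N(Z_q)}{q^{(d-1)/2}}\to c_\N\qquad\text{in }L^1(\Omega).
\]
\end{enumerate}
\end{theorem}

For nodal domains, $c_\N$ is the Nazarov--Sodin constant of the Kostlan ensemble \cite{NS}. One might expect Theorem \ref{thm:land} to hold because $F_q$ is close to a multiple of $Z_q$. The next result shows exactly how far this is from being true.

\begin{theorem}\label{thm:shape}
Fix $d$, and let $n,q\to\infty$ with $\log q/\log n\to\gamma\in[0,\infty]$. Then $\|F_q\|^2/A\to1$ in probability, and
\[
\W^2\Big(\frac{F_q}{\|F_q\|},\frac{Z_q}{\|Z_q\|}\Big)\longrightarrow2-2\Big(1-\frac{(d-1)\gamma}2\Big)_+^{1/4}.
\]
In particular, the distance tends to zero if and only if $q=n^{o(1)}$.
\end{theorem}

The value $2$ is that of the independent coupling. Hence, for $n\leq q^{(d-1)/2}$, the two fields are asymptotically orthogonal under every coupling, and yet they have asymptotically the same numbers of minima and nodal domains.

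We now remove the normalization and allow a general activation. Write $F_{\leq Q}=\sum_{q\leq Q}J_qF_q$, and define $Z_{\leq Q}$ likewise. Let $\Lambda(s)>0$ be the largest eigenvalue on $L^2(s,\infty)$ of the Airy kernel $\int_0^\infty{\rm Ai}(u+t){\rm Ai}(v+t)dt$. On $L^2(\R)$ this kernel is an orthogonal projection, and $\Lambda$ decreases continuously from $\Lambda(-\infty)=1$ to $\Lambda(+\infty)=0$.

\begin{theorem}\label{thm:airy}
Fix $d$, and let $Q\to\infty$ with $(\log n-2Q)/(2Q^{1/3})\to s\in[-\infty,+\infty]$. Then
\[
\sup_{\|\sigma\|\leq1}\W^2(F_{\leq Q},Z_{\leq Q})\longrightarrow2-2\sqrt{1-\Lambda(s)} .
\]
\end{theorem}

So the cut-off $\log_3\sqrt n$ can be raised to $\log\sqrt n$, to first order, and no further. The threshold moves when the dimension is comparable with the order. For $\delta\geq0$, let $y\geq0$ solve $y(y+\delta)=\delta$, let $\Theta$ be uniform on $[0,\pi/2]$, and define
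\begin{gather*}
\Sigma(\delta):=(y+\delta)\log(y+\delta)-y\log y-\delta\log\delta,\\
I_\delta(v):=\frac v2-\frac\delta2\log\Big(1+\frac v\delta\Big),\qquad
\mathcal A_\delta(t):=\PP\big(I_\delta(4\sin^2\Theta)\leq t\big),
\end{gather*}
with $\Sigma(0)=0$ and $I_0(v)=v/2$.

\begin{theorem}\label{thm:dim}
Let $q\to\infty$, $d/q\to\delta\in[0,\infty)$ and $(\log n)/q\to\lambda\in(0,\infty)$. Then $\|F_q\|^2\to\mathcal A_\delta(\lambda)$ in probability, and
\[
\W^2(F_q,Z_q)\longrightarrow2-2\sqrt{\mathcal A_\delta(\lambda-\Sigma(\delta))}.
\]
Moreover, $\sup_{\|\sigma\|\leq1}\W(F_{\leq q},Z_{\leq q})$ tends to zero if $\lambda>\Sigma(\delta)+I_\delta(4)$, and stays bounded away from zero if $\lambda<\Sigma(\delta)+I_\delta(4)$.
\end{theorem}

Finally, distinct chaoses are uncorrelated at every width, but beyond the order $\frac12\log n$ their limits are dependent.

\begin{proposition}\label{prop:sine}
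Let $n,q\to\infty$ with $A\to a\in(0,1]$. The finite-dimensional laws of $\big((-1)^kF_{q+2k}(x_0)\big)_{k\in\mathbb Z}$ converge to those of the centred stationary Gaussian sequence with variance $a$ and covariance $\sin(\pi ak)/(\pi k)$ at lag $k\neq0$.
\end{proposition}

\begin{example}[ReLU]
For $\sigma(t)=t_+$ all even coefficients are nonzero, so our results describe the even terms of a ReLU network. If $q\sim\log n$, then $\|F_q\|^2$ concentrates at one half of its mean, and the limit law of $(F_q(x_0),F_{q+2}(x_0))$ has correlation $-2/\pi$. On $\mathbb S^2$, the squared distance in Theorem \ref{thm:shape} tends to $0$ for $q\sim\log n$, to $2-2^{3/4}$ for $q\sim\sqrt n$, and to $2$ for $q\sim n$. In all three cases the number of minima is asymptotic to the same multiple of $q$.
\end{example}

\subsection{Discussion}

The proofs sort the neurons by the size of their inner weights. The density $\psi_q^2$ is spread over $[-2\sqrt q,2\sqrt q]$ according to the arcsine law, whereas $n$ Gaussian variables reach only $[-T_n,T_n]$. The fraction $1-A$ of the variance therefore comes from neurons which are typically absent.

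When $q\gg\log n$, the remaining variance is spread evenly over the radii $|W_j|=\theta T_n$, $0<\theta<1$, but only about $n^{1-\theta^2}$ neurons have such a radius. They can imitate $Z_q$ if they outnumber its $q^{m/2}$ effective degrees of freedom. Otherwise their sum is almost orthogonal to $Z_q$ under every coupling. The Gaussian fraction of $\|F_q\|^2$ is thus $(1-m\gamma/2)_+^{1/2}$, and the best correlation is its square root. A cap of radius $O(q^{-1/2})$ has boundedly many effective degrees of freedom, which explains Theorem \ref{thm:land}(a).

The main difficulty in Theorem \ref{thm:land}(b) is that a local limit bounds the counts only from below. A small part of the sphere could carry most of the critical points, since B\'ezout's theorem allows of the order of $q^m$ of them. Moment bounds for $f_n$ are of little use, as its variance $1/A$ may diverge. We rely instead on the rank-one structure of the contribution of each neuron to the Hessian.

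Our statements concern single chaoses and the worst activation. They give no lower bound for $\W(F,Z)$ with $\sigma$ fixed, and we do not treat $d/q\to\infty$.

\section{A comparison with the existing literature}\label{sec:comp}

Table \ref{tab} lists the widths required by functional bounds with Gaussian inner weights which are explicit in the degree. The bounds of \cite{FHMNP}, such as the rate $n^{-1/8}$ in $\W$, have constants depending on a fixed activation. In \cite{Klu} a width polynomial in the degree suffices, but there the inner weights have constant length, which removes the mechanism described above. We work with $\W$ because the $d_2$ distance behind the bounds of \cite{CMSV} does not metrize weak convergence in infinite dimension \cite{BBCP}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
 & Conclusion & Condition on the width\\\hline
\cite{EMS} (signs $V_j$) & $\W(F_q,Z_q)\to0$ & if $\log n\geq Cq\log q$\\
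\cite{CMSV} & $d_2(F_q,Z_q)\to0$ & if $n\gg q^29^q$\\\hline
Theorem \ref{thm:airy} & $\W\to0$ uniformly in degree $\leq q$ & iff $\log n-2q\gg q^{1/3}$\\
Theorem \ref{thm:shape} & $\W\to0$ after normalization & iff $\log n\gg\log q$\\
Theorem \ref{thm:land} & same geometric counts & if $n\to\infty$\\\hline
\end{tabular}
\caption{Widths needed at degree $q\to\infty$, in fixed dimension.}\label{tab}
\end{table}

The base $9$ cannot be improved by fourth moments. Indeed, $n(\E\|F_q\|^4-\E\|Z_q\|^4)$ equals
\[
3\sum_{r=0}^q\binom qr^2\binom{2r}r\iint\langle x,x'\rangle^{2r}dx\,dx'-\E\|Z_q\|^4,
\]
which is $9^{q+o(q)}$ for fixed $d$, the largest terms having $r\sim2q/3$. So for $n\sim b^q$ with $e^2<b<9$, the distance $\W(F_q,Z_q)$ vanishes while $\E\|F_q\|^4$ diverges.

In finite dimension, the closest result we know is \cite{BK}, where the normal approximation of averages of Hermite polynomials is shown to deteriorate exponentially with the degree. A loss of variance caused by absent large summands is familiar from sums of random exponentials \cite{BBM}. The matrix $(\int_T^\infty\psi_p\psi_q)_{p,q}$ is the discrete Hermite kernel of \cite{BO}, where limits of such kernels are also derived from Jacobi matrices.

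On the geometric side, \cite{DL} computes expected numbers of critical points at infinite width. The passage from a local limit to a global count through the ergodic theorem is due to Nazarov and Sodin \cite{NS}. It has been carried beyond Gaussian fields in \cite{Bou}, for toral eigenfunctions, and in \cite{Sar}, for spherical harmonics with independent coefficients. In our case the coefficients of the polynomial are strongly dependent, and the number of random parameters may grow arbitrarily slowly. Finally, the coupling in Proposition \ref{prop:low} is that of \cite{BT,FHMNP}, applied to one group of neurons.

\section{Proof of the main results}\label{sec:proofs}

We shall repeatedly use two elementary facts: $a_q(T)$ lies between $\frac2\pi$ and $1$ times $1\wedge(T/2\sqrt q)$, and $a_q(\theta T)/a_q(T)\to1$ as $\theta\to1$, uniformly in $q$ and $T$.

\subsection{Proof of Theorem \ref{thm:land} and Proposition \ref{prop:sine}}

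Write $W_j=(X_j,Y_j)$, where $X_j=W_jx_0$ and $Y_j\in\R^m$. With $h_\beta(Y)=\prod_ih_{\beta_i}(Y^{(i)})$, put
\[
\xi_{k,\beta}:=\frac1{\sqrt{nA}}\sum_{j=1}^nV_j\,h_{q+k}(X_j)\,\I_{\{|X_j|\leq T_n\}}\,h_\beta(Y_j).
\]
With probability $1-O(1/T_n)$ all the indicators equal one. By Lemma \ref{lem:osc}(iii), for fixed $k$ and $1\leq T\leq T_n$,
\begin{equation}\label{eq:lyap}
\frac{\E[h_{q+k}(X)^4\I_{\{|X|\leq T\}}]}{nA^2}\lesssim\frac1n\int_0^Te^{t^2/2}dt\lesssim\frac{e^{T^2/2}}{nT}.
\end{equation}
For $T=T_n$ this is Lyapunov's condition. Hence finitely many $\xi_{k,\beta}$ have a joint Gaussian limit whenever their covariances
\[
\E[\xi_{k,\beta}\xi_{k',\beta'}]=\frac{\I_{\{\beta=\beta'\}}}{A}\int_{-T_n}^{T_n}\psi_{q+k}\psi_{q+k'}
\]
converge. For $\beta=\beta'=0$, Lemma \ref{lem:sine} now gives Proposition \ref{prop:sine}.

\paragraph{Part (a).} When all the indicators equal one, the addition formula for Hermite polynomials reads
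\[
f_n(u)=\Big(1+\frac{|u|^2}q\Big)^{-q/2}\sum_{|\beta|\leq q}\Big(\frac{q!}{(q-|\beta|)!\,q^{|\beta|}}\Big)^{1/2}\xi_{-|\beta|,\beta}\frac{u^\beta}{\sqrt{\beta!}}.
\]
The square roots are at most one and tend to one. By Lemma \ref{lem:osc}(ii), the $\xi_{-|\beta|,\beta}$ converge jointly to independent standard Gaussian variables. By Lemma \ref{lem:osc}(iii),
\[
\E\xi_{-|\beta|,\beta}^2\lesssim\frac1A\Big(1\wedge\frac{T_n}{\sqrt{q-|\beta|+1}}\Big)\lesssim\sqrt{1+|\beta|}.
\]
So the tails of the series are uniformly small in $L^1(\Omega;C^k(\overline\BB_\rho))$, and (a) follows.

\paragraph{Part (b).} The field $f$ is smooth, stationary and ergodic. By Bulinskaya's lemma and the Kac--Rice formula \cite[Chapter 6]{AW}, it is almost surely Morse, with no critical point on its zero set or on a given sphere $\partial\BB_\rho$, and its critical points have intensity
\[
\nu:=(2\pi)^{-m/2}\,\E|\det\nabla^2f(0)|.
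\]
By Skorokhod's theorem we may assume $f_n\to f$ almost surely in $C^2_{\rm loc}$; note that $f_n$ determines the polynomial $F_q$. The number of critical points of $f_n$ in $\BB_\rho$ then converges to that of $f$. This ball corresponds to a cap of area asymptotic to $|\BB_\rho|q^{-m/2}$. By isotropy and Proposition \ref{prop:crit} below, the upper limit of the means is at most $\nu|\BB_\rho|$. By the lemmas of Fatou and Scheff\'e, these numbers are uniformly integrable.

Give each critical point $z$ a weight $\omega(z)\in[0,1]$. If $\N$ counts points of index $i$, the weight is the indicator of that index. If $\N$ counts nodal domains, it is the reciprocal of the number of critical points in the domain of $z$; it is zero if that number is infinite or the field vanishes at $z$. For $f_n$ we use the domains of $F_q$ on the whole sphere. Every such domain contains a critical point, so $\N(F_q)=\sum_z\omega(z)$ in both cases. Let $\N_\rho$ be the total weight in $\BB_\rho$. We claim that
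\begin{equation}\label{eq:local}
\N_\rho(f_n)\to\N_\rho(f)\quad\text{almost surely, and hence in }L^1 .
\end{equation}

For indices this is clear. A bounded nodal domain of $f$ persists, together with its critical points, under small $C^2$ perturbations. If the domain of $z$ contains infinitely many critical points, any finite number of them are joined to $z$ by compact paths on which $f\neq0$; the weight of the corresponding point of $f_n$ therefore tends to zero.

It remains to exclude points of positive weight in unbounded domains of $f$. For $i,j\in\mathbb Z^m$, let $t(i,j)$ be the total weight of the critical points in $j+[0,1)^m$ whose domain meets $i+[0,1]^m$. Stationarity gives $\E\sum_it(i,0)=\E\sum_jt(0,j)$. The last sum is at most the number of domains meeting the unit cube. Each of them contains a local maximum of $|f|$ on the cube, which is a critical point of $f$ restricted to a face of some dimension. The expectation is thus finite by the Kac--Rice formula. A point of $[0,1)^m$ with positive weight and unbounded domain would make $\sum_it(i,0)$ infinite, so almost surely there is none. This proves \eqref{eq:local}.

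By Fubini's theorem, $\N(F_q)$ is the integral over $x_0$ of $\N_\rho(f_n)$, divided by the area of the cap. Let $\bar\nu=\E\N_1(f)/|\BB_1|$. Isotropy and \eqref{eq:local} give
\[
\limsup\E\Big|\frac{\N(F_q)}{q^{m/2}}-s_d\bar\nu\Big|\leq s_d\,\E\Big|\frac{\N_\rho(f)}{|\BB_\rho|}-\bar\nu\Big|,
\]
and the right side vanishes as $\rho\to\infty$ by the ergodic theorem. We have $\bar\nu>0$ because the support of the law of $f$ contains $e^{-|u|^2/2}$ times every polynomial.

The same argument applies to $Z_q$. For that field, (a) holds with $A=1$ and independent Gaussian coefficients, and Proposition \ref{prop:crit} follows from the Gaussian Kac--Rice formula. So $c_\N=s_d\bar\nu$ in both cases. \qed

\subsection{Bounding the number of critical points}

\begin{proposition}\label{prop:crit}
Fix $d$. For $n\geq2d$ and $q\geq1$, the field $F_q$ is almost surely Morse. As $n,q\to\infty$, its number of critical points satisfies
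\[
\limsup q^{-m/2}\,\E\,{\rm Crit}(F_q)\leq s_d\nu .
\]
\end{proposition}

Regard the $Y_j$ as columns. Since $h_q'=\sqrt q\,h_{q-1}$, the gradient and Hessian of $f_n$ at the origin are
\[
g=\sum_jc_jY_j,\qquad M=\sum_jb_jY_jY_j^\top-\tau\,{\rm Id},
\]
where
\[
c_j=\frac{V_jh_{q-1}(X_j)}{\sqrt{nA}},\qquad b_j=\sqrt{1-\tfrac1q}\,\frac{V_jh_{q-2}(X_j)}{\sqrt{nA}},\qquad\tau=\frac1{\sqrt q}\sum_jX_jc_j .
\]
Put $|c|^2=\sum_jc_j^2$, $\hat c_j=c_j/|c|$, $G=g/|c|$ and $Y_j^\circ=Y_j-\hat c_jG$. Given all the $(V_j,X_j)$, the vector $G$ is standard Gaussian and independent of $(Y_j^\circ)_j$, which is Gaussian with covariance at most the identity. Let $M^\circ$ be $M$ with $Y_j^\circ$ in place of $Y_j$. Then
\begin{equation}\label{eq:M}
M=M^\circ+zG^\top+Gz^\top+\Big(\sum_jb_j\hat c_j^2\Big)GG^\top,\qquad z=\sum_jb_j\hat c_jY_j^\circ .
\end{equation}
Let $e_k$ be the sum of the principal $k\times k$ minors of $\sum_jb_jY_j^\circ Y_j^{\circ\top}$, with $e_0=1$.

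\begin{proof}[Proof of Proposition \ref{prop:crit}]
Almost surely, any $d$ of the $W_j$ are linearly independent. Also, for every $x$ at most $d-1$ of the numbers $h_q'(W_jx)$ vanish, since prescribing $d$ of the values $W_jx$ among the zeros of $h_q'$ determines a vector which almost surely does not have unit length. For $n\geq2d$ the map $V\mapsto\nabla F_q(x)$ is therefore onto for every $x$, and $F_q$ is almost surely Morse by Sard's theorem.

Kac's counting formula, Fatou's lemma and isotropy give, for large $n,q$,
\[
\frac{\E\,{\rm Crit}(F_q)}{s_dq^{m/2}}\leq\liminf_{\varepsilon\to0}\frac{\E[|\det M|\,\I_{\{|g|<\varepsilon\}}]}{|\BB_\varepsilon|}\leq(2\pi)^{-m/2}\,\E\frac{|\det M^\circ|}{|c|^m}.
\]
In the second step we integrate over $|G|<\varepsilon/|c|$, using \eqref{eq:M}, and apply dominated convergence. This is allowed because, for given $n$ and $q$, the variables $b_j,\tau,Y_j^\circ$ have all moments, and Lemma \ref{lem:neg} controls $1/|c|$.

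By \eqref{eq:lyap} and Lemma \ref{lem:osc}(ii), $|c|\to1$ and $\max_j|b_j|\to0$ in probability. The conditional mean of $|z|^2$ is at most $m\max_jb_j^2$, so $M-M^\circ\to0$ in probability. By Theorem \ref{thm:land}(a), $|c|^{-m}|\det M^\circ|$ converges in law to $|\det\nabla^2f(0)|$. Finally,
\[
\frac{|\det M^\circ|}{|c|^m}\leq\sum_{k=0}^m\Big(\frac{|\tau|}{|c|}\Big)^{m-k}\frac{|e_k|}{|c|^k},
\]
which is eventually bounded in $L^{5/4}$ by H\"older's inequality and the next two lemmas. The means therefore converge.
\end{proof}

\begin{lemma}\label{lem:neg}
For every $r\geq1$, the variables $1/|c|$ and $\tau/|c|$ are bounded in $L^r$ for all sufficiently large $n$ and $q$.
\end{lemma}

\begin{proof}
Consider $\sum_jc_j^2\I_{\{|X_j|\leq T_n/2\}}$. Its mean is asymptotic to $a_q(T_n/2)/A\geq1/\pi$. By \eqref{eq:lyap}, the second moments of its terms add up to $O(n^{-3/4})$. Chernoff's bound, with $e^{-t}\leq1-t+t^2/2$ for $t\geq0$, gives
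\[
\PP(|c|^2<1/4)\leq\exp(-n^{3/4}/C).
\]
Moreover $nA\leq n^2q^{-1/2}$, so Lemma \ref{lem:small} yields, for $\varepsilon\leq n^{-8}$ and $n$ large,
\[
\PP(|c|^2<\varepsilon)\leq\PP\big(|V_1|\,q^{1/4}|h_{q-1}(X_1)|<n\sqrt\varepsilon\big)^n\leq(Cn^{1/2}\varepsilon^{1/4})^n\leq\varepsilon^{n/8}.
\]
These two bounds prove the claim for $1/|c|$.

Khintchine's inequality for the signs of the $V_j$ gives, for any $R>0$,
\[
\E\Big(\frac\tau{|c|}\Big)^{2r}\leq C_r\,\E\Big(\frac1q\sum_jX_j^2\hat c_j^2\Big)^r\leq C_r\,\E\Big(R^2+\frac1{|c|^2}\sum_jX_j^2c_j^2\,\I_{\{|X_j|>R\sqrt q\}}\Big)^r .
\]
By hypercontractivity, $\|h_{q-1}(X)\|_{L^{8r}}^2\leq(8r)^q$. By the inequalities of Minkowski and H\"older, the last sum has $L^{2r}$ norm at most $C_rA^{-1}(8r)^qe^{-R^2q/(16r)}$. Since $A^{-1}\lesssim\sqrt q$, this is bounded if $R$ is large in terms of $r$. The Cauchy--Schwarz inequality concludes the proof.
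\end{proof}

\begin{lemma}
For $0\leq k\leq m$, we have $\E|e_k|^{3/2}\lesssim1$.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula,
\[
e_k=\sum_{|S|=k}\Big(\prod_{j\in S}b_j\Big)\det(Y_i^{\circ\top}Y_j^\circ)_{i,j\in S}.
\]
Replacing one pair $(V_j,Y_j)$ by $(-V_j,-Y_j)$ preserves the law. It changes the signs of $b_j$ and $Y_j^\circ$, and leaves $G$ and all the Gram determinants unchanged. The summands are therefore orthogonal given $X_1,\dots,X_n$, and
\[
\E[e_k^2\mid X_1,\dots,X_n]\lesssim\sum_{|S|=k}\prod_{j\in S}\eta_j,\qquad\eta_j:=\frac{h_{q-2}(X_j)^2}{nA}.
\]
Write $\eta_j=\eta_j'+\eta_j''$, where $\eta_j'=\eta_j\I_{\{|X_j|\leq T_n\}}$. Expand the products and group the terms by the set of indices carrying $\eta''$. Subadditivity of $t^{3/4}$, independence and Jensen's inequality give
\[
\E|e_k|^{3/2}\lesssim\sum_{i=0}^k\big(n\,\E(\eta_1'')^{3/4}\big)^i\,(n\,\E\eta_1')^{3(k-i)/4}.
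\]
Here $n\E\eta_1'\to1$. For $|t|\geq T_n$, Lemma \ref{lem:osc}(iii) gives $\psi_{q-2}(t)^2\lesssim A|t|/T_n$, whence
\[
n\,\E(\eta_1'')^{3/4}=\frac{n^{1/4}}{A^{3/4}}\int_{|t|>T_n}|\psi_{q-2}|^{3/2}\varphi^{1/4}\lesssim n^{1/4}\int_{T_n}^\infty\frac t{T_n}e^{-t^2/8}dt=\frac4{T_n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:shape}}\label{sec:shape}

We first fix the notation for the remaining proofs, in which $\sigma$ is a polynomial with $\|\sigma\|=1$. Put $\phi_w(x)=\sigma(wx)$. Let $\Pi_\ell$ be the projection on the spherical harmonics of degree $\ell$, and $N_\ell$ its rank. For a Borel set $B$ of radii, define
\[
F^B:=\frac1{\sqrt n}\sum_{j:|W_j|\in B}V_j\phi_{W_j},\qquad p_\ell(B):=\E\|\Pi_\ell F^B\|^2,\qquad p(B):=\E\|F^B\|^2,
\]
and $p_\ell=p_\ell((0,\infty))$. By isotropy, the covariance operators of $F^B$ and $Z$ are $\sum_\ell p_\ell(B)\Pi_\ell/N_\ell$ and $\sum_\ell p_\ell\Pi_\ell/N_\ell$, and
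\begin{equation}\label{eq:pB}
p(B)=\E\big[\sigma(X_1)^2\,\I_{\{|W_1|\in B\}}\big],\qquad|W_1|^2=X_1^2+|Y_1|^2 .
\end{equation}
For a finite set $L$ of degrees, put
\[
\Pi:=\sum_{\ell\in L}\Pi_\ell,\qquad D:=\sum_{\ell\in L}N_\ell,\qquad\Phi:=\sup_{|w|\in B}\|\Pi\phi_w\|^2,\qquad\kappa_L:=\max_{\ell\in L}\frac{p_\ell}{N_\ell}.
\]
Let $\Cor(U)$ be the supremum of $\E\langle U,Z\rangle$ over all couplings of a field $U$ with $Z$, so that
\[
\W^2(U,Z)=\E\|U\|^2+1-2\,\Cor(U).
\]
The functional $\Cor$ is subadditive. Since $\E\|Z\|^2=1$ and $\E\|Z\|^4\leq3$,
\begin{equation}\label{eq:CS}
\Cor(U)\leq(\E\|U\|^2)^{1/2}\,\min\{1,3\PP(U\neq0)\}^{1/4}.
\end{equation}
Further bounds on $\Cor$ are proved in Section \ref{sec:cor}. One of them uses the hypothesis
\begin{equation}\label{eq:H}
\sum_{\ell\in L}p_\ell\to1,\qquad\sum_{\ell\geq0}|p_\ell(B)-ap_\ell|=o(a),
\end{equation}
where $B$, $L$ and $a>0$ may vary along the sequence.

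Now take $\sigma=h_q$. For $T\to\infty$, we claim that \eqref{eq:H} holds with
\[
B=(0,T],\qquad L=\{\ell\geq1:\ell^2\leq q\,(T\wedge\sqrt q)\},\qquad a=a_q(T).
\]
The first condition follows from Lemma \ref{lem:spec} and Markov's inequality. Lemmas \ref{lem:spec} and \ref{lem:osc}(ii) give $p_\ell(B)\geq(1-o(1))ap_\ell$ uniformly on $L$. By \eqref{eq:pB}, $p(B)\leq\int_{-T}^T\psi_q^2\sim a$. Together these bounds give the second condition.

For $T=\theta T_n$ with fixed $\theta\in(0,1)$, write $B_\theta$ and $A_\theta$ for $B$ and $a$. By Lemma \ref{lem:osc}(iii),
\begin{equation}\label{eq:PhiD}
\Phi\lesssim A_\theta\,n^{\theta^2},\qquad D\lesssim(qT_n)^{m/2}.
\end{equation}

\paragraph{The norm.} Let $T_+^2=2\log n+d\log\log n$ and $F^+=F^{(0,T_+]}$. Since
\begin{equation}\label{eq:tail}
\PP(|W_1|>T)\lesssim T^{d-2}e^{-T^2/2}\qquad(T\geq1),
\end{equation}
we have $\PP(F^+\neq F_q)\to0$. By the claim, $\E\|F^+\|^2\sim A$ and $\E\|F^+-F^{B_\theta}\|^2=A-A_\theta+o(A)$. Corollary \ref{cor:dense} and \eqref{eq:PhiD} give $\|F^{B_\theta}\|^2/A_\theta\to1$ in probability. Letting $\theta\to1$, we obtain $\|F^+\|^2/A\to1$ in probability, which proves the first assertion.

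This convergence also holds in $L^1$, because the means converge. Hence $F_q/\|F_q\|-F^+/\sqrt A$ tends to zero in mean square. So does $Z_q/\|Z_q\|-Z_q$, because ${\rm Var}\|Z_q\|^2\leq2\max_\ell p_\ell/N_\ell\to0$. It remains to show that
\[
\Cor(F^+)/\sqrt A\to\sqrt{\theta_*},\qquad\theta_*:=(1-m\gamma/2)_+^{1/2}.
\]

\paragraph{The correlation.} If $0<\theta<\theta_*$, then $D\Phi=o(nA_\theta)$ by \eqref{eq:PhiD}. Corollary \ref{cor:dense} gives $\Cor(F^+)\geq(1-o(1))\sqrt{A_\theta}$. For $\gamma=0$ we let $\theta\to1$ and conclude by \eqref{eq:CS}.

For $\gamma>0$ we have $A_\theta/A\to\theta$, and the lower bound follows. For the upper bound, take $\theta\in(\theta_*,1)$, $B=(\theta T_n,T_+]$ and $L=\{0,\dots,q\}$. By \eqref{eq:tail} and Lemma \ref{lem:spec},
\[
\kappa_L\,\big(1+n\PP(|W_1|\in B)\big)\log(nq)\leq q^{-m/2+(1-\theta^2)/\gamma+o(1)}\to0 .
\]
Since $A\gtrsim q^{-1/2}$, Proposition \ref{prop:up} gives $\Cor(F^B)\leq o(\sqrt A)$. Therefore
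\[
\Cor(F^+)\leq\sqrt{p(B_\theta)}+o(\sqrt A)=(\sqrt\theta+o(1))\sqrt A,
\]
and we let $\theta\downarrow\theta_*$. \qed

\subsection{Bounding the maximal correlation}\label{sec:cor}

In this section $d$ may vary, and all constants are absolute.

\begin{proposition}\label{prop:low}
For every $B'\supset B$,
\[
\Cor(F^{B'})\geq\sum_{\ell\in L}\sqrt{p_\ell\,p_\ell(B)}-\Big(\frac{D\,\Phi\,p(B)}n\Big)^{1/4}.
\]
\end{proposition}

\begin{proof}
Given the inner weights, $\Pi F^B$ is Gaussian with covariance
\[
\widehat K=\frac1n\sum_{j:|W_j|\in B}\Pi\phi_{W_j}\otimes\Pi\phi_{W_j}.
\]
Let $K_B=\E\widehat K$, and let $K$ be the covariance of $\Pi Z$. By independence, $\E\|\widehat K-K_B\|_{\rm HS}^2\leq\Phi p(B)/n$. The Powers--St{\o}rmer inequality \cite{PS} states that
\[
\|\widehat K^{1/2}-K_B^{1/2}\|_{\rm HS}^2\leq{\rm tr}|\widehat K-K_B|,
\]
and the right side is at most $\sqrt D\,\|\widehat K-K_B\|_{\rm HS}$.

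Take a standard Gaussian vector $\xi$ in the range of $\Pi$ and a copy $Z'$ of $Z-\Pi Z$, independent of each other and of $\widehat K$. Realize $\Pi F^B$ as $\widehat K^{1/2}\xi$ and $Z$ as $K^{1/2}\xi+Z'$. As ${\rm tr}K\leq1$,
\[
\E\langle\Pi F^B,Z\rangle\geq{\rm tr}(K_B^{1/2}K^{1/2})-\E\|\widehat K^{1/2}-K_B^{1/2}\|_{\rm HS},
\]
which is at least the stated bound. Now sample the network from its conditional law given $\Pi F^B$, conditionally independently of $Z$. The field $F^B-\Pi F^B$ is orthogonal to $\Pi Z$ and independent of $Z'$. The field $F^{B'\setminus B}$ has conditional mean zero given $\Pi F^B$. Hence $\E\langle F^{B'},Z\rangle=\E\langle\Pi F^B,Z\rangle$.
\end{proof}

\begin{corollary}\label{cor:dense}
Let $\sigma=h_q$, $q\to\infty$, and assume \eqref{eq:H}. If $\Phi=o(na)$, then $\|F^B\|^2/a\to1$ in probability. If $D\Phi=o(na)$, then $\Cor(F^{B'})\geq(1-o(1))\sqrt a$ for all $B'\supset B$.
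\end{corollary}

\begin{proof}
The second statement is immediate from Proposition \ref{prop:low}. For the first, \eqref{eq:H} gives $\E\|\Pi F^B\|^2\sim a$ and $\E\|F^B-\Pi F^B\|^2=o(a)$. Together with Lemma \ref{lem:spec}, it also gives $\|K_B\|_{\rm op}=o(a)$. Expanding the fourth moment of a sum of independent terms,
\[
{\rm Var}\|\Pi F^B\|^2\leq2\|K_B\|_{\rm HS}^2+3\Phi p(B)/n=o(a^2).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:up}
Let $\sigma=h_q$ and $q\to\infty$. Assume that $\sum_{\ell\in L}p_\ell\to1$ and
\[
\kappa_L\,\big(1+n\PP(|W_1|\in B)\big)\,d\,(d+\log(nq))\to0 .
\]
Then $\Cor(F^B)\leq o(\sqrt{p(B)})+O(1/q)$.
\end{proposition}

\begin{proof}
Put $\rho^2=4(d+\log(nq))$. Choose integers $n_0$ such that $n_0/(1+n\PP(|W_1|\in B))\to\infty$ and $\kappa_Ln_0d\rho^2\to0$. Let $E$ be the event that $F^B$ has at most $n_0$ terms and that $|V_j|,|W_j|\leq\rho$ for all $j$. Then $\PP(E)\to1$.

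By \eqref{eq:cramer} and $h_q'=\sqrt q\,h_{q-1}$, the map $(v,w)\mapsto v\phi_w$ is $e^{C\rho^2}$-Lipschitz on $\{|v|,|w|\leq\rho\}$. Discretizing the parameters of $n_0\wedge n$ neurons, we obtain a deterministic set $\mathcal G$ of nonzero functions with $\log|\mathcal G|\lesssim n_0d\rho^2$, such that on $E$ the field $F^B$ is within $1/q$ of $\mathcal G$. The variable
\[
\zeta:=\max_{g\in\mathcal G}|\langle g,\Pi Z\rangle|/\|g\|
\]
is a maximum of absolute values of Gaussian variables with variance at most $\kappa_L$. Hence $\E\zeta^2\lesssim\kappa_Ln_0d\rho^2\to0$. Under any coupling, on $E$,
\[
\langle F^B,Z\rangle\leq\|F^B\|\,\|Z-\Pi Z\|+(\|F^B\|+1/q)\,\zeta+\|Z\|/q .
\]
The complement of $E$ contributes at most $\sqrt{p(B)}\,(3\PP(E^c))^{1/4}$ to the expectation. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:airy}}

By homogeneity, we may restrict the supremum to polynomials of degree at most $Q$ with $\|\sigma\|=1$. For these, $\W^2(F,Z)=2-2\Cor(F)$. Over the same class, define
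\[
\Lambda_Q(T):=\max_\sigma\E[\sigma(X)^2\I_{\{|X|>T\}}].
\]
For real $s'$, take $T=2\sqrt Q+s'Q^{-1/6}$ and $B=(0,T]$, so that $T^2/2=2Q+2s'Q^{1/3}+o(1)$.

Suppose $s'<s$. By the Funk--Hecke formula, $\|\Pi_\ell\phi_w\|^2=g_\ell(|w|)^2$, where $g_\ell$ is an even or odd polynomial of degree at most $Q$. Multiplying a weight by an increasing function can only increase the relative mass of a right tail. So, whenever $p_\ell>0$,
\[
1-\frac{p_\ell(B)}{p_\ell}=\frac{\int_T^\infty g_\ell^2r^{d-1}\varphi\,dr}{\int_0^\infty g_\ell^2r^{d-1}\varphi\,dr}\leq\frac{\int_T^\infty(r^dg_\ell)^2\varphi\,dr}{\int_0^\infty(r^dg_\ell)^2\varphi\,dr}\leq\Lambda_{Q+d}(T).
\]
The last quantity tends to $\Lambda(s')$ by Lemma \ref{lem:airy}. With $L=\{0,\dots,Q\}$ we have $D\lesssim Q^m$, and $\Phi\lesssim Qe^{T^2/2}$ by \eqref{eq:cramer}. Thus $D\Phi/n\to0$, and Proposition \ref{prop:low} gives $\Cor(F)\geq\sqrt{1-\Lambda(s')}-o(1)$, uniformly in $\sigma$.

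Suppose $s'>s$, and let $\sigma$ attain $\Lambda_Q(T)$. Then $p(B)\leq1-\Lambda_Q(T)$ by \eqref{eq:pB}, and $\PP(F\neq F^B)\to0$ by \eqref{eq:tail}. Applying \eqref{eq:CS} to $F^B$ and to $F-F^B$ gives $\Cor(F)\leq\sqrt{1-\Lambda(s')}+o(1)$.

Let $s'\to s$. When $s$ is infinite, the missing inequality follows from $0\leq\Cor(F)\leq1$. \qed

\subsection{Proof of Theorem \ref{thm:dim}}

Let $\chi_d$ be the density of $|W_1|$. For $r^2=d+vq$, Stirling's formula and Chernoff's bound give
\begin{equation}\label{eq:chi}
\chi_d(r)=e^{-qI_{d/q}(v)+O(\log q)},\qquad\PP(|W_1|>r)\leq e^{-qI_{d/q}(v)},
\end{equation}
the first for $1\leq r^2\lesssim q$ and the second for $v\geq0$. Write $I=I_\delta$, which is an increasing bijection of $[0,\infty)$, and $\Sigma=\Sigma(\delta)$.

Take $\sigma=h_q$ and $L=\{\ell\geq1:|\ell(\ell+d-2)-qm|\leq q^{7/4}\}$. By Lemma \ref{lem:spec} and Chebyshev's inequality, $\sum_Lp_\ell\to1$. Uniformly on $L$ we have $\ell/q\to y$, and $N_\ell$ lies between $\binom{\ell+d-2}\ell$ and twice that number. Hence
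\[
D\leq e^{q\Sigma+o(q)},\qquad\kappa_L\leq e^{-q\Sigma+o(q)}.
\]
For $v>0$, set $B_v=\{r:d\leq r^2\leq d+vq\}$ and $B_v^+=\{r:r^2>d+vq\}$. By Lemmas \ref{lem:spec} and \ref{lem:osc}(i), condition \eqref{eq:H} holds for $B_v$ with $a=\mathcal A_\delta(I(v))$, and $p((0,\sqrt d))\to0$. By Lemmas \ref{lem:spec} and \ref{lem:osc}(iv) and by \eqref{eq:chi}, the set $B_v$ has $\Phi\leq e^{qI(v)+o(q)}$. Also,
\[
n\PP(|W_1|\in B_v^+)\leq e^{q(\lambda-I(v))+o(q)}.
\]

If $I(v)<\lambda<I(v')$, then $\|F^{B_v}\|^2\to\mathcal A_\delta(I(v))$ in probability by Corollary \ref{cor:dense}, and $\PP(F^{B_{v'}^+}\neq0)\to0$. The mean squared norm of the sum of the other neurons tends to $\mathcal A_\delta(I(v'))-\mathcal A_\delta(I(v))$. The continuity of $\mathcal A_\delta$ gives the limit of $\|F_q\|^2$.

If $I(v)<\lambda-\Sigma$, Corollary \ref{cor:dense} gives $\Cor(F_q)\geq\sqrt{\mathcal A_\delta(I(v))}-o(1)$. If $I(v)>\lambda-\Sigma$, then $\Cor(F^{B_v^+})\to0$. For $\delta>0$ this follows from Proposition \ref{prop:up}, since $\Sigma>0$; for $\delta=0$ it follows from \eqref{eq:CS}. Thus $\Cor(F_q)\leq\sqrt{\mathcal A_\delta(I(v))}+o(1)$. Letting $I(v)\to(\lambda-\Sigma)_+$ proves the formula for $\W$, whose limit is positive when $\lambda<\Sigma+I(4)$.

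Finally, let $\lambda>\Sigma+I(4+\varepsilon)$ with $\varepsilon>0$ small, and let $\sigma$ be any polynomial of unit norm and degree at most $q$. Take
\[
L=\{\ell\geq0:\ell(\ell+d-2)\leq qm+q^{7/4}\},\qquad B=\{r:-\varepsilon q\leq r^2-d\leq(4+\varepsilon)q\}.
\]
The following estimates are uniform in $\sigma$. The sequence $(p_\ell)$ is a mixture of those of $h_0,\dots,h_q$, so again $\sum_Lp_\ell\to1$, and $D\leq e^{q\Sigma+o(q)}$. By \eqref{eq:pB} and Lemma \ref{lem:airy},
\[
1-p(B)\leq\Lambda_q\big(\sqrt{(4+\varepsilon/2)q}\big)+\PP\big(\big||Y_1|^2-d\big|>\varepsilon q/2\big)\to0 .
\]
Applying the Cauchy--Schwarz inequality to the Hermite expansion gives $\Phi\leq e^{qI(4+\varepsilon)+o(q)}$. For $\delta=0$ each term is bounded by \eqref{eq:cramer}. For $\delta>0$ it is bounded as above, using $I(-\varepsilon)\leq I(4)$. Proposition \ref{prop:low} now yields $\Cor(F)\geq\sum_Lp_\ell(B)-o(1)\to1$. \qed

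\appendix

\section{Appendix}

The estimates below are of a classical kind; see \cite{Sze} for the differential equations and \cite{KV} for the use of recurrence coefficients. We give proofs because we need uniformity in several parameters. We shall use Cram\'er's inequality \cite[22.14.17]{AS},
\begin{equation}\label{eq:cramer}
|h_q(t)|\leq Ce^{t^2/4}\qquad\text{for all }q\geq0,\ t\in\R .
\end{equation}

\subsection{Hermite and Laguerre functions}

For $q=2k+\ell$ and $\alpha=\ell+d/2-1$, let $\Psi_{q,\ell}(r)$ be a multiple of $r^{\alpha+1/2}L_k^{(\alpha)}(r^2/2)e^{-r^2/4}$ with unit norm in $L^2(0,\infty)$, where $L_k^{(\alpha)}$ is the Laguerre polynomial. It solves
\[
\Psi''+P\Psi=0,\qquad P(r)=q+\frac d2-\frac{r^2}4-\frac{c}{r^2},\qquad c=\alpha^2-\frac14 .
\]
For $d=1$ and $\ell\in\{0,1\}$ we have $\Psi^2=2\psi_q^2$ and $c=0$; we call this the Hermite case.

\begin{lemma}\label{lem:osc}
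Write $\Psi=\Psi_{q,\ell}$.
\begin{enumerate}
\item[(i)] If $q\to\infty$, $d/q\to\delta$ and $\ell(\ell+d-2)/q^2\to\delta$, the law of $r^2/q$ under $\Psi^2dr$ converges, with all moments, to that of $\delta+4\sin^2\Theta$.
\item[(ii)] If $q,T\to\infty$, then $\int_{-T}^T\psi_q^2\sim a_q(T)$. For fixed $d\geq2$ we also have $\int_0^T\Psi^2\geq(1-o(1))a_q(T)$, uniformly for $1\leq\ell^2\leq q(T\wedge\sqrt q)$.
\item[(iii)] For $q\geq1$ we have $\psi_q(t)^2\lesssim q^{-1/2}$ if $|t|\leq\sqrt q$, and $\psi_q(t)^2\lesssim a_q(T)$ if $T\geq|t|\vee1$.
\item[(iv)] If $\alpha\geq1/2$, then $\Psi^2\leq2\sqrt{q+d/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For fixed $\ell$, multiplication by $r^2$ is tridiagonal in the basis indexed by $k$. Its diagonal entry is $2q+d$, and its off-diagonal entry has modulus
\[
2\sqrt{k(k+\alpha)}=\sqrt{q(q+d-2)-\ell(\ell+d-2)}\sim q .
\]
The same asymptotics hold at bounded distance from $k$. So the moments of $r^2/q$ converge to those of $2+\delta-2\cos2\Theta$.

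(ii) Passing to subsequences, assume that $T/\sqrt q$ has a limit in $[0,\infty]$. If the limit is positive, use (i). Suppose it is zero. Put $r_0=0$ in the Hermite case and $r_0=T^{3/4}$ otherwise. As $0\leq c\lesssim qT$, we have $P\geq q/2$ on $[r_0,\sqrt q]$, and $P\sim q$ uniformly on $[r_0,T]$. The energy $\mathcal E=\Psi'^2+P\Psi^2$ satisfies $\mathcal E'=P'\Psi^2$, so
\[
\mathcal E(r)=\int_r^\infty\Big(\frac t2-\frac{2c}{t^3}\Big)\Psi^2dt\leq\mu:=\frac12\int_0^\infty t\Psi^2dt\sim\frac{2\sqrt q}\pi,
\]
where we used (i). Hence $\Psi^2\leq2\mu/q$ and $\Psi'^2\leq\mu$ on $[r_0,\sqrt q]$. For $r\in[r_0,T]$ it follows that
\[
0\leq\mu-\mathcal E(r)\leq\frac T2+\frac{2\mu c}{qr_0^2}+\frac{2c}{q^{3/2}}=o(\mu),
\]
the terms with $c$ being absent in the Hermite case. Integrating $2P\Psi^2=\mathcal E-(\Psi\Psi')'$ over $[r_0,T]$, with bounded boundary terms, gives $\int_{r_0}^T\Psi^2\sim\mu T/(2q)\sim a_q(T)$.

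(iii) In the Hermite case, the bound $\Psi^2\leq2\mu/q$ on $[0,\sqrt q]$ holds for all $q\geq1$, and $\mu\leq\frac12\sqrt{2q+1}$. For $|t|>\sqrt q$, use \eqref{eq:cramer} and $a_q(T)\geq1/3$.

(iv) Here $\Psi(0)=0$ and $\int\Psi'^2=\int P\Psi^2\leq q+d/2$, while $\Psi^2\leq2\int|\Psi\Psi'|$.
\end{proof}

\begin{lemma}\label{lem:sine}
If $q\to\infty$ and $a_q(T)\to a$, then for fixed $k\neq k'$,
\[
\int_{-T}^T\psi_{q+2k}\psi_{q+2k'}\to(-1)^{k-k'}\frac{\sin(\pi a(k-k'))}{\pi(k-k')}.
\]
For $k=k'$ the limit is $a$.
\end{lemma}

\begin{proof}
The recurrence $t\psi_p=\sqrt{p+1}\psi_{p+1}+\sqrt p\,\psi_{p-1}$ gives, for polynomials $g$,
\[
\int g(t/\sqrt q)\,\psi_{q+2k}\psi_{q+2k'}\,dt\to\frac1\pi\int_0^\pi g(2\cos\vartheta)\cos(2(k-k')\vartheta)\,d\vartheta .
\]
The method of moments, applied to $(\psi_{q+2k}\pm\psi_{q+2k'})^2$, extends this to indicators of intervals. In the limit, $[-T,T]$ corresponds to $|\vartheta-\pi/2|\leq\pi a/2$.
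\end{proof}

\begin{lemma}\label{lem:small}
For $q\geq1$ and $\varepsilon>0$, we have $\PP(q^{1/4}|h_q(X)|<\varepsilon)\lesssim\varepsilon$.
\end{lemma}

\begin{proof}
The Sonin function $h_q^2+h_q'^2/q$ has derivative $2th_q'^2/q$. It is therefore bounded below by its value at zero, $h_q(0)^2+h_{q-1}(0)^2$. This is $\gtrsim q^{-1/2}$, because $h_{2k}(0)^2=4^{-k}\binom{2k}k$. For small $\varepsilon$ it follows that $|h_q'|\gtrsim q^{1/4}$ on the set $\{q^{1/4}|h_q|<\varepsilon\}$. Each component of this set thus contains one zero and has length $O(\varepsilon q^{-1/2})$. By Sturm's comparison theorem, the zeros are at least $\pi/\sqrt{q+1/2}$ apart. So the set has measure $O(\varepsilon)$ in every unit interval.
\end{proof}

\begin{lemma}\label{lem:airy}
If $Q\to\infty$ and $Q^{1/6}(T-2\sqrt Q)\to s\in[-\infty,\infty]$, then $\Lambda_Q(T)\to\Lambda(s)$.
\end{lemma}

\begin{proof}
By monotonicity we may assume that $s$ is finite. The number $\Lambda_Q(T)$ is the norm of the kernel $K_Q(t,t')=\sum_{q\leq Q}\psi_q(t)\psi_q(t')$ on $L^2(\{|t|>T\})$. It is known that
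\[
Q^{-1/6}K_Q(2\sqrt Q+uQ^{-1/6},2\sqrt Q+vQ^{-1/6})
\]
converges to the Airy kernel, and is bounded by $Ce^{-(u+v)/C}$ when $u,v$ are bounded below \cite[Theorem 1.1]{DG}. Hence the norm of the block on $(T,\infty)$ tends to $\Lambda(s)$, and the same holds on $(-\infty,-T)$ by symmetry. On the two off-diagonal blocks we have $|t-t'|\geq2T$. The Christoffel--Darboux formula bounds their Hilbert--Schmidt norms by $C(\int_{|t|>T}\psi_Q^2)^{1/2}$, which tends to zero by Lemma \ref{lem:osc}(i).
\end{proof}

\subsection{The angular power spectrum of one chaos}

We use the notation of Section \ref{sec:shape}, and write $\chi_d$ for the density of $|W_1|$.

\begin{lemma}\label{lem:spec}
Let $\sigma=h_q$. Then $p_\ell=0$ unless $q-\ell$ is even and nonnegative, in which case
\[
\|\Pi_\ell\phi_w\|^2\,\chi_d(|w|)=p_\ell\,\Psi_{q,\ell}(|w|)^2,\qquad p_\ell(B)=p_\ell\int_B\Psi_{q,\ell}^2 .
\]
Under the probability $(p_\ell)$, the variable $\ell(\ell+d-2)$ has mean $qm$ and variance $2q(q-1)m$. Moreover, $\max_\ell p_\ell/N_\ell$, and in particular $p_0$, is at most $\min\{C_dq^{-m/2},Cq^{-1/2}\}$ with $C$ absolute.
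\end{lemma}

\begin{proof}
Let $Y$ be a spherical harmonic of degree $\ell$. By the Funk--Hecke formula, $\langle\phi_w,Y\rangle=g(|w|)Y(w/|w|)$ for a polynomial $g$, and $\|\Pi_\ell\phi_w\|^2=N_\ell g(|w|)^2$. As a function of $w$, $\langle\phi_w,Y\rangle$ is an eigenfunction of $\Delta-w\cdot\nabla$ with eigenvalue $-q$. Separating variables shows that $g$ is a multiple of $r^\ell L_k^{(\alpha)}(r^2/2)$, with $q=2k+\ell$. Integration fixes the constant.

Let $P_\ell$ be the Gegenbauer polynomials with $P_\ell(1)=1$, so that $t^q=\sum_\ell p_\ell P_\ell(t)$. The operator $-(1-t^2)\partial_t^2+mt\,\partial_t$ multiplies $P_\ell$ by $\ell(\ell+d-2)$, and sends $t^q$ to $q(q+d-2)t^q-q(q-1)t^{q-2}$. Applying it once and twice, and setting $t=1$, gives the mean and the variance.

Finally, $p_\ell/N_\ell$ is an eigenvalue of the kernel $\langle x,x'\rangle^q$, so it is at most $\int|\langle x,x'\rangle|^qdx'$. This Beta integral is at most $C_dq^{-m/2}$, and it decreases with $d$.
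\end{proof}

\end{document}
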